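\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hil}{\mathbb{H}}
\newcommand{\Ptwo}{\mathcal{P}_{2}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\LSI}{\mathsf{LSI}}
\newcommand{\ent}{\mathsf{ent}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\fl}[1]{\underline{#1}}

\title{\Large\bf A necessary and sufficient two-scale criterion for\\ log-Sobolev inequalities without reversibility,\\ with applications to Markov chain Monte Carlo}
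\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider \(N\) diffusing particles whose drift is a Lipschitz function of their position and of the empirical mean of a Lipschitz, possibly infinite-dimensional, feature map.
We determine exactly when their stationary distribution satisfies a log-Sobolev inequality with a constant that stays bounded as \(N\to\infty\).
This happens if and only if the mean-field limit has a fixed point that satisfies a log-Sobolev inequality (micro-scale) and is globally exponentially stable (macro-scale).
The interaction may be arbitrarily strong, and no gradient structure, convexity or dissipativity is assumed.
The criterion also holds for the Euler scheme.
As a consequence, for smooth mean-field targets the biased limit of the unadjusted Langevin algorithm inherits the inequality at step sizes independent of \(N\).
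The proofs rest on a dimension-free theorem for general Markov kernels, in which the log-Sobolev inequality is equivalent to convergence in the \(2\)-Wasserstein distance \emph{up to a bounded additive error}.
\end{abstract}

\section{Introduction}

The stationary distribution of a non-reversible Markov chain rarely has a known density.
Two standard examples are the steady state of a diffusion with non-gradient drift and the biased limit of the unadjusted Langevin algorithm (ULA).
When such a chain is used for Markov chain Monte Carlo (MCMC), the estimation error splits into concentration, convergence and bias terms.
A log-Sobolev inequality (LSI) for the stationary distribution controls the first two, but the classical criteria for this inequality are conditions on a density.

\citet{srinivasan} places the conditions on the Markov kernel instead, building on the two-scale criteria of \citet{otto-reznikoff} and \citet{govw}.
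Suppose that every transition distribution satisfies \(\LSI(\beta)\), and that its score with respect to the starting point is sub-Gaussian with parameter \(\bar L\) (the \textsf{MGF} criterion).
Then one step turns \(\LSI(\alpha)\) into \(\LSI(\beta+\alpha\beta\bar L^{2})\).
This recursion stays bounded when \(\beta\bar L^{2}<1\), which for ULA means that the potential is strongly convex.
In this work we allow \(\beta\bar L^{2}\) to be arbitrarily large, and identify what else is needed.

\subsection{Our contributions to two-scale criteria}

We study two questions.
\begin{itemize}
\item[\textbf{Q1}] Which property of the dynamics is equivalent, with dimension-free constants, to an LSI for the stationary distribution?
\item[\textbf{Q2}] For \(N\) particles in mean-field interaction, when is the log-Sobolev constant of the stationary distribution bounded as \(N\to\infty\)?
\end{itemize}

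Theorem~\ref{thm:kernel} answers \textbf{Q1} for a class of kernels that contains all those described above.
The property is that a fixed number of steps halves the \(2\)-Wasserstein distance to some reference distribution, up to an additive constant.
The reference need not be stationary, and the constant need not be small.
This tolerance suits particle systems, because propagation of chaos produces a total error of order one in \(\R^{Nd}\).

Theorem~\ref{thm:main}, our main result, answers \textbf{Q2}.
Its two conditions concern only the limiting dynamics of a single particle.
For smooth bounded interactions, the macro-scale condition says that the fixed point is globally attracting and linearly stable (Theorem~\ref{thm:linear}).

\paragraph{Earlier work on Q1.}
For reversible diffusions with curvature bounded below, \citet{wang20} relates the LSI to exponential convergence in \(\W_2\) together with Talagrand's inequality.
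For non-reversible diffusions, \citet{monmarche-wang}, \citet{hkr} and \citet{hkmr} obtain LSIs from dissipativity at large distances, a principal tool being the Harnack inequality of \citet{wang97}.
\citet{lu} proves dimension-free LSIs for the transition distributions of Langevin diffusions that are dissipative at large separations.
\citet{pedrotti} derives defective concentration inequalities beyond non-negative curvature.
These dissipativity and curvature conditions are sufficient ones.
Ours is also necessary, and it requires no contraction between pairs of trajectories.

\paragraph{Earlier work on Q2.}
For gradient systems the stationary distribution is an explicit Gibbs measure.
Uniform LSIs are known for weak interactions \citep{glwz}, for flat-convex interactions \citep{swang,cnz}, and beyond flat convexity \citep{monmarche}.
\citet{dgps} conjectured that the constants converge to the constant in the dissipation inequality for the mean-field free energy.
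\citet{bbd} give a criterion on the free energy that reaches the critical temperature in certain double-well models; see also the recent preprint \citep{mflimit}.
Without a gradient structure there is neither a density nor a free energy.
The results we know of in that case \citep{mrw,hkr,hkmr} need dissipativity together with weak interaction or high temperature.
Some of them allow degenerate noise, which we do not treat.
Stability of the limit has been used by \citet{delarue-tse} to prove uniform-in-time propagation of chaos.
To our knowledge, Theorem~\ref{thm:main} is the first necessary and sufficient criterion for a uniform LSI in non-reversible mean-field systems.
It is a qualitative counterpart of the conjecture of \citeauthor{dgps}: we do not identify the limit of the constants.

\subsection{Consequences for MCMC}

\citet{vempala-wibisono} assume an LSI for the biased limit of ULA, and ask whether it follows from an LSI for the target.
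In Section~\ref{sec:mcmc} we show that it does for smooth mean-field targets on \(\R^{Nd}\), with a step size and a constant that do not depend on \(N\).
This covers the whole region of parameters in which the target satisfies a uniform LSI.
We then bound all three terms of the estimation error.

\section{Background}

\paragraph{Notation}
We write \(|\cdot|\) for Euclidean and Hilbert norms, \(\|X\|_2=(\E|X|^2)^{1/2}\), and \(\rho(f)=\int f\,\rmd\rho\).
The second moment of \(\rho\) is \(M(\rho)=\int|x|^2\rmd\rho\), and \(\Ptwo\) is the set of distributions for which it is finite.
For a kernel \(P=\{P_y\}\) we write \(Pf(y)=P_y(f)\) and \(\rho P=\int P_y\,\rmd\rho(y)\).

\subsection{Distances between probability measures}

We use the Wasserstein distances \(\W_1\le\W_2\), the Kullback-Leibler divergence \(\KL\), and the R\'enyi divergence \(\mathsf D_2(\rho\|\pi)=\log\pi((\rmd\rho/\rmd\pi)^2)\ge\KL(\rho\|\pi)\).
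Both \(\W_2^2\) and \(\KL\) are jointly convex.
The Donsker-Varadhan formula states that \(\KL(\rho\|\pi)\) is the supremum of \(\rho(u)-\log\pi(e^u)\) over bounded \(u\).

Let \(W\) be a Brownian motion and \(u\) an adapted process.
Let \(\mathbf P\) and \(\mathbf P^u\) be the laws on \([0,T]\) of \(\sqrt2W\) and \(\sqrt2W+\int_0^\cdot u_t\rmd t\).
Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\KL(\mathbf P^u\|\mathbf P)\le\frac14\,\E\int_0^T|u_t|^2\rmd t~,\qquad
\mathsf D_2(\mathbf P^u\|\mathbf P)\le\frac12\operatorname{ess\,sup}\int_0^T|u_t|^2\rmd t~.
\end{equation}
The first bound needs no further integrability condition \citep{lehec}.

\subsection{Functional inequalities}

For \(f\ge0\), let \(\ent_\pi[f]=\pi(f\log f)-\pi(f)\log\pi(f)\).

\begin{definition}
An absolutely continuous distribution \(\pi\) satisfies \(\LSI(\alpha)\) if \(\ent_\pi[g^2]\le2\alpha\,\pi(|\nabla g|^2)\) for all bounded Lipschitz \(g\).
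\end{definition}

This property passes to products, marginals and weak limits with the same constant.
It implies the Poincar\'e inequality \(\var_\pi[g]\le\alpha\,\pi(|\nabla g|^2)\).
We use three further published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{f:T2} \(\LSI(\alpha)\) implies \(\W_2(\rho,\pi)^2\le2\alpha\,\KL(\rho\|\pi)\) for all \(\rho\) \citep{otto-villani,bobkov}.
\item\label{f:HJ} Let \(\pi\) satisfy \(\LSI(\alpha)\), let \(g\) be bounded, and put \(g_t(y)=\inf_z\{g(z)+|y-z|^2/(2t)\}\). Then \(q^{-1}\log\pi(e^{qg_t})\le\log\pi(e^g)\) for \(q=1+t/\alpha\) \citep[Thm.~2.1]{bobkov}.
\item\label{f:tight} A Poincar\'e inequality and a defective inequality \(\ent_\pi[g^2]\le c_1\pi(|\nabla g|^2)+c_2\pi(g^2)\) imply an LSI whose constant depends only on the three constants involved \citep[Prop.~5.1.3]{bgl}.
\end{enumerate}

\section{Two-scale criteria via stability}\label{sec:results}

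\subsection{Problem setup}\label{sec:setup}

\begin{definition}
Let \(a>0\) and \(\beta\ge1\).
A kernel \(P\) on a Euclidean space, with absolutely continuous transition distributions, is \emph{\((a,\beta)\)-regular} if for all \(y,z\) and \(n\ge1\),
\[
\mathsf D_2(P_y\|P_z)\le a^2|y-z|^2\qquad\text{and}\qquad P^n_y\text{ satisfies }\LSI(\beta^n)~.
\]
\end{definition}

Regularity is a finite-time property and says nothing about ergodicity.
It holds for every kernel that satisfies an LSI and the \textsf{MGF} criterion, whatever the constants (Appendix~\ref{app}).
It also holds for diffusions with Lipschitz drift and for their Euler schemes (Lemma~\ref{lem:sde}).
If \(P\) is \((a,\beta)\)-regular, then \(P^r\) is \((a,\beta^r)\)-regular by data processing.

\paragraph{The particle system.}
Let \(\Hil\) be a separable Hilbert space.
Let \(\phi:\R^d\to\Hil\) and \(b:\R^d\times\Hil\to\R^d\) satisfy
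\begin{equation}\label{eq:lip}
|\phi(x)-\phi(x')|\le|x-x'|~,\qquad|b(x,h)-b(x',h')|\le L\,(|x-x'|+|h-h'|)~.
\end{equation}
Fix a step size \(\eta\in[0,1]\).
If \(\eta>0\), let \(\T=\{0,\eta,2\eta,\dots\}\) and \(\fl t=\eta\lfloor t/\eta\rfloor\).
If \(\eta=0\), let \(\T=[0,\infty)\) and \(\fl t=t\).
With independent Brownian motions \(W^1,\dots,W^N\), consider
\begin{equation}\label{eq:particles}
\rmd X^i_t=b\big(X^i_{\fl t},\bar\phi(X_{\fl t})\big)\rmd t+\sqrt2\,\rmd W^i_t~,\qquad\bar\phi(x)=\frac1N\sum_{j=1}^N\phi(x^j)~.
\end{equation}
This is a diffusion when \(\eta=0\), and its Euler scheme otherwise.
Its kernels on \(\R^{Nd}\) are denoted by \((P_t)_{t\in\T}\).
We say that it satisfies a \emph{uniform LSI} if there are \(\gamma\) and \(N_0\) such that, for every \(N\ge N_0\), it has a stationary distribution satisfying \(\LSI(\gamma)\).

The mean-field limit is
\begin{equation}\label{eq:limit}
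\rmd Z_t=b\big(Z_{\fl t},\E\phi(Z_{\fl t})\big)\rmd t+\sqrt2\,\rmd W_t~.
\end{equation}
When \(Z_0\sim m\), we write \(S_tm\) for the law of \(Z_t\), and \(h_t(m)=\E\phi(Z_t)\) for the macroscopic variable.
A \emph{fixed point} is an \(m_\star\in\Ptwo\) with \(S_tm_\star=m_\star\) for all \(t\in\T\). We then put \(h_\star=m_\star(\phi)\).

\subsection{Main results}

The first condition below concerns a general kernel, and the other two concern \eqref{eq:limit}.
\begin{description}
\item[Stability criterion (abbrev.\ \textsf{Stab}):] there are \(\mu\in\Ptwo\), an integer \(r\ge1\) and \(D\ge0\) such that
\begin{equation*}
\forall\rho\in\Ptwo~,\quad\W_2(\rho P^r,\mu)\le\tfrac12\W_2(\rho,\mu)+D~.\tag{\textsf{Stab}}\label{eq:stab}
\end{equation*}
\item[Micro-scale criterion (abbrev.\ \textsf{Micro}):] the fixed point \(m_\star\) satisfies \(\LSI(\alpha)\).
\item[Macro-scale criterion (abbrev.\ \textsf{Macro}):] there are \(K,\lambda>0\) such that
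\begin{equation*}
\forall m\in\Ptwo,~t\in\T~,\quad\W_2(S_tm,m_\star)\le Ke^{-\lambda t}\,\W_2(m,m_\star)~.\tag{\textsf{Macro}}\label{eq:macro}
\end{equation*}
\end{description}

\subsubsection{Main theorems}

\begin{theorem}\label{thm:kernel}
Let \(P\) be \((a,\beta)\)-regular.
\begin{enumerate}[leftmargin=*]
\item If \ref{eq:stab} holds, then \(P\) has a unique stationary distribution \(\pi\). It satisfies \(\W_2(\pi,\mu)\le2D\), and an LSI whose constant depends only on \((a,\beta,r,D)\).
\item If \(P\) has a stationary distribution \(\pi\) satisfying \(\LSI(\alpha)\), then for all \(\rho\in\Ptwo\) and \(n\ge1\),
\[
\frac{\W_2(\rho P^n,\pi)^2}{2\alpha}\le\KL(\rho P^n\|\pi)\le a^2\Big(1+\frac1{2a^2\alpha}\Big)^{1-n}\W_2(\rho,\pi)^2~.
\]
In particular, \ref{eq:stab} holds with \(\mu=\pi\), \(D=0\), and \(r\) depending only on \(a^2\alpha\).
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
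Assume \eqref{eq:lip} and let \(\eta\in[0,1]\).
The system \eqref{eq:particles} satisfies a uniform LSI if and only if \eqref{eq:limit} has a fixed point satisfying \textup{\textsf{Micro}} and \ref{eq:macro}.
More precisely:
\begin{enumerate}[leftmargin=*]
\item Under these two conditions there are \(N_0,\gamma,C\), depending only on \((L,d,\alpha,K,\lambda)\), such that for \(N\ge N_0\) the system has a unique stationary distribution \(\pi_N\), and
\[
\pi_N\text{ satisfies }\LSI(\gamma)~,\qquad\W_2(\pi_N,m_\star^{\otimes N})\le C~.
\]
\item Suppose that for infinitely many \(N\) the system has a stationary distribution satisfying \(\LSI(\gamma)\). Then there is a fixed point satisfying both conditions, with \(\alpha=\gamma\) and with \((K,\lambda)\) depending only on \((L,\gamma)\).
\end{enumerate}
\end{theorem}

These theorems are proved in Sections~\ref{prf:kernel} and~\ref{prf:main}.

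\subsubsection{Some remarks}

The two parts of Theorem~\ref{thm:kernel} combine into a perturbation principle.
Let \(P\) and \(Q\) be regular, suppose that the stationary distribution of \(Q\) satisfies an LSI, and let \(r\) be given by part 2 for \(Q\).
If \(\sup_y\W_2(P^r_y,Q^r_y)<\infty\), then the stationary distribution of \(P\) satisfies an LSI too.
For instance, adding a bounded Lipschitz vector field to the Lipschitz drift of a diffusion preserves the LSI, with a dimension-free constant.

Theorem~\ref{thm:main} is not a perturbative statement of this kind, since the interaction changes the drift in \(\R^{Nd}\) by order \(\sqrt N\).
Its second part shows that a second fixed point, a periodic orbit, or subexponential relaxation of \eqref{eq:limit} each rule out a uniform LSI.
We have not optimised the constants in either theorem.

\subsubsection{Verifying the macro-scale criterion}

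We call the model \emph{smooth} if, in addition to \eqref{eq:lip}, \(b\) and \(\phi\) have Lipschitz derivatives.
Let \(\eta=0\), and let \(Z^\star\) solve \eqref{eq:limit} from a fixed point \(m_\star\).
The linearised equation is
\begin{equation}\label{eq:linearised}
\dot V_t=\partial_xb(Z^\star_t,h_\star)V_t+\partial_hb(Z^\star_t,h_\star)v_t~,\qquad v_t=\E[\nabla\phi(Z^\star_t)V_t]~.
\end{equation}
Let \(\kappa(t)\) be the supremum of \(|v_t|\) over all \(V_0\) with \(\|V_0\|_2\le1\) and \((Z_0^\star,V_0)\) independent of \(W\).

\begin{theorem}\label{thm:linear}
Let \(\eta=0\), and suppose that the model is smooth and \(\phi\) is bounded.
Then \eqref{eq:particles} satisfies a uniform LSI if and only if there is a fixed point \(m_\star\) such that
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*,itemsep=0pt]
\item\label{c:lsi} \(m_\star\) satisfies an LSI;
\item\label{c:attr} \(m_\star\) is globally attracting: \(h_t(m)\to h_\star\) as \(t\to\infty\), for each \(m\in\Ptwo\);
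\item\label{c:lin} \(m_\star\) is linearly stable: \(\kappa(t)\to0\) as \(t\to\infty\).
\end{enumerate}
In that case \(\kappa\) decays exponentially.
\end{theorem}

No rate is required in \ref{c:attr} or \ref{c:lin}. The proof is in Section~\ref{prf:linear}.

\subsection{Examples}

\subsubsection{Order parameters and pair interactions}

The choice \(\phi(x)=x\), \(b(x,h)=-\nabla U(x)+Jh\), with \(\nabla U\) Lipschitz and \(J\) any matrix, gives Curie-Weiss models. These are non-reversible when \(J\) is not symmetric.

Pair interactions \(N^{-1}\sum_jk(x^i-x^j)\) are covered when \(k(x)=\int e^{\mathrm i\langle\xi,x\rangle}\hat k(\rmd\xi)\) with \(\int(1+|\xi|^2)|\hat k|(\rmd\xi)<\infty\).
Take \(\Hil=L^2(|\hat k|)\), and let \(\phi(x)\) be a multiple of \(\xi\mapsto e^{-\mathrm i\langle\xi,x\rangle}\).
Since \(\phi\) is bounded, \(b\) can be cut off for large \(h\) without changing the dynamics.
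The force \(k\) need not be odd or a gradient.

\subsubsection{A non-reversible multi-well model with an explicit threshold}

\begin{proposition}\label{prop:example}
Let \(U:\R\to\R\) be such that \(U''\) is bounded, Lipschitz, and bounded below by a positive constant outside a compact set.
Let \(\phi:\R\to\R\) be bounded, with \(\phi'\) Lipschitz and \(0\le\phi'\le1\).
For \(J>0\), consider
\[
\rmd X^i_t=\Big(-U'(X^i_t)+\frac JN\sum_{j=1}^N\phi(X^j_t)\Big)\rmd t+\sqrt2\,\rmd W^i_t~,\qquad
\Gamma(h)=\frac{\int\phi(x)e^{-U(x)+Jhx}\rmd x}{\int e^{-U(x)+Jhx}\rmd x}~.
\]
This system satisfies a uniform LSI if and only if \(\Gamma\) has exactly one fixed point \(h_\star\) and \(\Gamma'(h_\star)<1\).
\end{proposition}

For \(N\ge2\) the drift is not a gradient unless \(\phi\) is constant, and \(U\) may have many wells of any depth.
The proof is in Section~\ref{prf:example}.

\section{Applications to MCMC}\label{sec:mcmc}

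Consider a target on \(\R^{Nd}\) with density proportional to \(\exp(-\sum_iU(x^i)-N\Psi(\bar\phi(x)))\).
ULA for this target is \eqref{eq:particles} with \(b(x,h)=-\nabla U(x)-\nabla\phi(x)^*\nabla\Psi(h)\).
The results below apply whenever this model is smooth, and equally to non-gradient drifts.
We write \(\pi^\eta_N\) for the stationary distribution at step size \(\eta\).
Thus \(\pi^0_N\) is the target and \(\pi_N^\eta\) is the biased limit.

\subsection{From the target to the biased limit}

\begin{theorem}\label{thm:ula}
Suppose that the model is smooth and that the diffusion \((\eta=0)\) satisfies a uniform LSI.
Then there are \(\eta_0>0\) and \(N_0,\gamma,C\) such that, for all \(\eta\le\eta_0\) and \(N\ge N_0\), the distribution \(\pi^\eta_N\) exists and is unique, and
\[
\pi^\eta_N\text{ satisfies }\LSI(\gamma)~,\qquad\W_2(\pi^\eta_N,\pi^0_N)\le C\big(1+\sqrt{N\eta}\big)~.
\]
\end{theorem}

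At a fixed step size, \(\pi_N^\eta\) and \(\pi_N^0\) can become mutually singular as \(N\to\infty\). This already happens for a standard Gaussian target.
So the theorem cannot be obtained by a bounded perturbation of densities.

By part 2 of Theorem~\ref{thm:kernel}, ULA started at \(x\) is within \(\varepsilon\) of \(\pi^\eta_N\) in \(\KL\) after \(O(\eta^{-1}\log((N+|x|^2)/\varepsilon))\) iterations.

\subsection{The estimation error}

We run one chain from a point \(x\), look at it every \(T\) units of time, discard the first \(n_0\) samples, and keep the next \(n\).
For \(f:\R^d\to\R\), let
\[
\bar f(x)=\frac1N\sum_{i=1}^Nf(x^i)~,\qquad\widehat F=\frac1n\sum_{k=n_0+1}^{n_0+n}\bar f(X_{kT})~.
\]

\begin{corollary}\label{cor:error}
In the setting of Theorem~\ref{thm:ula} there is a constant \(C\), independent of \(N\) and \(\eta\), and a time \(T\in\T\cap[1,C]\) with the following property.
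For every \(1\)-Lipschitz \(f\) and \(\delta\in(0,1)\), with probability at least \(1-\delta\),
\[
\big|\widehat F-\pi^0_N(\bar f)\big|\le
\underbrace{C\sqrt{\frac{\log(2/\delta)}{nN}}}_{\text{Concentration}}
+\underbrace{\frac{C\,2^{-n_0}}{n}\Big(1+\frac{|x|}{\sqrt N}\Big)}_{\text{Convergence}}
+\underbrace{C\Big(\sqrt\eta+\frac1{\sqrt N}\Big)}_{\text{Bias}}~.
\]
\end{corollary}

Both results are proved in Section~\ref{prf:mcmc}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{prf:kernel}

\subsubsection{Part 1}

We transport a tilted chain one step at a time, as in \citet{marton} and \citet{dgw}.
A Harnack inequality in the manner of \citet{wang97} then converts the transport cost back into entropy.
Proving a defective inequality for a mixture and then tightening it is also the route taken by \citet{ccn} and \citet{lu}.

\begin{proof}
Iterating \ref{eq:stab} gives \(\W_2(\mu P^{rk},\mu)\le2D\) for all \(k\).
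The bound on \(\mathsf D_2\) makes \(P^r\) a Feller kernel.
Hence a weak limit point \(\pi\) of the Ces\`aro means of \(\mu P^{rk}\) is stationary for \(P^r\), and \(\W_2(\pi,\mu)\le2D\).
The distributions \(P^r_y\) are mutually equivalent, so \(P^r\) has no other stationary distribution.
Since \(\pi P\) is one, \(\pi P=\pi\).
From now on we replace \((P,\beta)\) by \((P^r,\beta^r)\), so that \(r=1\).

\paragraph{Step 1: transport.}
Let \(f\) be bounded, with \(\inf f>0\) and \(\pi(f)=1\). For \(j\ge0\) put
\[
f_j=P^jf~,\qquad\nu_j=f_j\pi~,\qquad E_j=\ent_\pi[f_j]~,\qquad H_j=E_j-E_{j+1}~.
\]
Let \(\tilde P^{(j)}_y=f_jP_y/f_{j+1}(y)\). Stationarity of \(\pi\) gives
\[
\nu_j=\nu_{j+1}\tilde P^{(j)}~,\qquad H_j=\int\KL\big(\tilde P^{(j)}_y\|P_y\big)\,\rmd\nu_{j+1}(y)\ge0~.
\]
By \ref{f:T2} for \(P_y\) and convexity, \(\W_2(\nu_j,\nu_{j+1}P)^2\le2\beta H_j\).
So by \ref{eq:stab}, the distances \(w_j=\W_2(\nu_j,\mu)\) satisfy
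\[
w_j\le\sqrt{2\beta H_j}+\tfrac12w_{j+1}+D~.
\]
They are bounded in \(j\), because \(\nu_j\le\|f\|_\infty\pi\).
Iterating and using the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:wj}
w_j^2\le8D^2+8\beta\sum_{i\ge0}2^{-i}H_{j+i}~.
\end{equation}
Since \(\sum_iH_i\le E_0\), the case \(j=0\) gives
\begin{equation}\label{eq:defT2}
\W_2(\nu,\mu)^2\le8D^2+8\beta\,\KL(\nu\|\pi)
\end{equation}
for \(\nu=f\pi\). By approximation this holds for every \(\nu\) with a bounded density with respect to \(\pi\).

\paragraph{Step 2: from transport to entropy.}
The Jensen and Cauchy-Schwarz inequalities give, respectively,
\[
f_1(y)\exp\big(-\KL(\tilde P^{(0)}_y\|P_y)\big)\le\big(P_y(\sqrt f)\big)^2\le e^{a^2|y-z|^2}f_1(z)~.
\]
Take logarithms, and integrate over an optimal coupling of \(y\sim\nu_1\) and \(z\sim\sigma\), where \(\sigma\in\Ptwo\) is arbitrary.
Since \(\sigma(\log f_1)\le\log\sigma(f_1)\),
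\begin{equation}\label{eq:harnack}
E_1-\log\sigma(f_1)\le H_0+a^2\,\W_2(\nu_1,\sigma)^2~.
\end{equation}

\paragraph{Step 3: a defective LSI.}
Take \(\sigma=\pi\) in \eqref{eq:harnack}.
Using \(\W_2(\nu_1,\pi)^2\le2w_1^2+8D^2\) and \eqref{eq:wj},
\[
E_0=H_0+E_1\le24a^2D^2+A\sum_{i\ge0}2^{-i}H_i~,\qquad A=2+32a^2\beta~.
\]
Let \(\ell=\lceil\log_2(2A)\rceil\).
The terms with \(i\ge\ell\) contribute at most \(E_0/2\).
For the other terms, regularity gives
\[
\sum_{i<\ell}H_i=E_0-E_\ell=\int\ent_{P^\ell_y}[f]\,\rmd\pi(y)\le2\beta^\ell\,\pi(|\nabla\sqrt f|^2)
\]
when \(f\) is Lipschitz.
Let \(g\) be bounded and Lipschitz with \(\pi(g^2)=1\).
Taking \(f=(1-\varepsilon)g^2+\varepsilon\) and letting \(\varepsilon\to0\), we obtain by homogeneity
\begin{equation}\label{eq:defLSI}
\ent_\pi[g^2]\le c_1\,\pi(|\nabla g|^2)+c_2\,\pi(g^2)~,\qquad c_1=4A\beta^\ell~,\quad c_2=48a^2D^2~.
\end{equation}

\paragraph{Step 4: a Poincar\'e inequality.}
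Let \(g\ge0\) be bounded and Lipschitz, with \(\pi(g^2)=1\) and \(\pi(g=0)\ge\frac12\).
We bound \(\mathcal E=\pi(|\nabla g|^2)\) from below, and may assume \(\mathcal E\le1\).

By stationarity, the set \(B=\{y:P_y(g=0)\ge\frac14\}\) has \(\pi(B)\ge\frac13\).
For \(y\in B\) we have \(P_y(g)^2\le\frac34P_y(g^2)\), and so
\[
P_y(g^2)\le4\,\var_{P_y}[g]\le4\beta\,P_y(|\nabla g|^2)~.
\]
Hence \(\sigma=\pi(\,\cdot\,|B)\) satisfies \(\sigma(P(g^2))\le12\beta\mathcal E\).

Take again \(f=(1-\varepsilon)g^2+\varepsilon\).
By \eqref{eq:defLSI} and convexity of the entropy, \(H_0\) and \(E_1\) are at most \(c_1+c_2\).
Applying \eqref{eq:defT2} to \(\nu_1\) and to \(\sigma\),
\[
\W_2(\nu_1,\sigma)^2\le c_3:=32D^2+16\beta\,(c_1+c_2+\log3)~.
\]
Now \eqref{eq:harnack} gives \(-\log(12\beta\mathcal E+\varepsilon)\le c_1+c_2+a^2c_3\). Therefore
\[
\mathcal E\ge c_4:=(12\beta)^{-1}e^{-c_1-c_2-a^2c_3}~.
\]
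Given any bounded Lipschitz \(g\), apply this bound to the normalised positive and negative parts of \(g\) minus a median.
This gives \(\var_\pi[g]\le c_4^{-1}\pi(|\nabla g|^2)\).
With \eqref{eq:defLSI} and \ref{f:tight}, the proof is complete.
\end{proof}

\subsubsection{Part 2}

\begin{proof}
Let \(u\) be bounded and \(g=\log P(e^u)\).
By the Donsker-Varadhan formula, \(Pu(y)\le g(z)+a^2|y-z|^2\) for all \(y,z\).
Thus \ref{f:HJ}, with \(q=1+1/(2a^2\alpha)\), gives
\[
q^{-1}\log\pi(e^{qPu})\le\log\pi(e^g)=\log\pi(e^u)~.
\]
It follows that
\[
\rho P(u)-\log\pi(e^u)\le q^{-1}\big\{\rho(qPu)-\log\pi(e^{qPu})\big\}\le q^{-1}\KL(\rho\|\pi)~,
\]
so each step divides the \(\KL\) divergence to \(\pi\) by at least \(q\).
For the first step, convexity gives \(\KL(\rho P\|\pi P)\le a^2\W_2(\rho,\pi)^2\).
The remaining inequality is \ref{f:T2}.
\end{proof}

\subsection{Finite-time estimates}

\begin{lemma}\label{lem:sde}
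Consider \(\rmd X_t=B_t(X_{\fl t})\rmd t+\sqrt2\,\rmd W_t\) in any dimension, where each \(B_t\) is \(\Lambda\)-Lipschitz and \(B_t(0)\) is locally bounded.
If \(Y\) solves the same equation with the same noise and an additional drift \(u_t\), then
\begin{equation}\label{eq:sync}
|X_t-Y_t|\le e^{\Lambda t}\Big(|X_0-Y_0|+\int_0^t|u_s|\rmd s\Big)~.
\end{equation}
From a deterministic start, the law of \(X_t\) satisfies \(\LSI(2te^{2\Lambda t})\).
For \(T\in\T\) with \(T\ge1\), the kernel from time \(0\) to time \(T\) is regular, with \(a^2=T(\Lambda+1)^2/2\) and \(\beta=e^{2(\Lambda+1)T}\).
\end{lemma}

\begin{proof}
The bound \eqref{eq:sync} is Gr\"onwall's inequality.
It shows that \(X_t\) is a \(\sqrt{2t}\,e^{\Lambda t}\)-Lipschitz function of \(W\) in the Cameron-Martin norm, so the Gaussian LSI gives the second claim.
The \(n\)-th power of the kernel is the time-\(nT\) kernel for the periodically extended drift, and \(2nTe^{2\Lambda nT}\le\beta^n\).

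If \(X_0=y\), then \(X_t+(1-t/T)(z-y)\) starts at \(z\) and ends at \(X_T\).
It solves the equation with an additional drift of norm at most \((\Lambda+1)|y-z|\).
The bound on \(\mathsf D_2\) follows from \eqref{eq:girsanov} and data processing.
\end{proof}

The map \(\bar\phi\) is \(N^{-1/2}\)-Lipschitz, so the lemma applies to \eqref{eq:particles} with \(\Lambda=2L\) for every \(N\).

For \(m\in\Ptwo\), let \(Z^{x,m}\) be the process started at \(x\) with the \emph{prescribed} drift \(b(\cdot,h_{\fl t}(m))\), and put \(g^m_t(x)=\E\phi(Z^{x,m}_t)\).
Then \(g^m_t\) is \(e^{Lt}\)-Lipschitz and \(h_t(m)=m(g^m_t)\).
In the next lemma, \(C_T\) depends only on \((L,d,T)\).
Its second part is the coupling of \citet{sznitman}.

\begin{lemma}\label{lem:flow}
\begin{enumerate}[leftmargin=*]
\item Let \(m,\tilde m\) be random distributions with integrable second moments, and let \(G\) be an event. Then
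\[
\sup_{t\le T}\big\|1_G\,(h_t(\tilde m)-h_t(m))\big\|_2\le C_T\sup_{t\le T}\big\|1_G\,(\tilde m-m)(g^m_t)\big\|_2~.
\]
Moreover, \(h_t\) and \(S_t\) are \(C_T\)-Lipschitz with respect to \(\W_1\) for \(t\le T\).
\item Let the \(X^i_0\) be independent, let \(m\) be the average of their laws, and let \(s^2=N^{-1}\sum_i\E|X^i_0-\E X^i_0|^2\).
Let \(\bar X^i=Z^{X^i_0,m}\) be driven by \(W^i\). Then for \(t\le T\),
\[
\|X_t-\bar X_t\|_2+\sqrt N\,\|\bar\phi(X_t)-h_t(m)\|_2\le C_T(1+s)~.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(h_t(\tilde m)-h_t(m)=(\tilde m-m)(g^m_t)+\tilde m(g^{\tilde m}_t-g^m_t)\).
By \eqref{eq:sync}, the last term has norm at most \(Le^{Lt}\int_0^t|h_{\fl u}(\tilde m)-h_{\fl u}(m)|\rmd u\).
Gr\"onwall's inequality gives the claims about \(h_t\), and \eqref{eq:sync} then gives the claim about \(S_t\).

For part 2, the variables \(\phi(\bar X^i_t)\) are independent, and their average has mean \(h_t(m)\).
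Condition on \(X_0^i\), and use the Poincar\'e inequality from Lemma~\ref{lem:sde} for each coordinate of \(\bar X^i_t\). This gives
\[
N\|\bar\phi(\bar X_t)-h_t(m)\|_2^2\le e^{2Lt}(2td+s^2)~.
\]
Hence \(e_t:=\sqrt N\|\bar\phi(X_t)-h_t(m)\|_2\le\|X_t-\bar X_t\|_2+C_T(1+s)\).
By \eqref{eq:sync}, \(\|X_t-\bar X_t\|_2\le Le^{Lt}\int_0^te_{\fl u}\,\rmd u\).
Gr\"onwall's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{prf:main}

\subsubsection{Sufficiency}

Assume \textsf{Micro} and \ref{eq:macro}, and put \(\mu=m_\star^{\otimes N}\).
Constants \(C\) depend only on \((L,d,\alpha,K,\lambda)\), and subscripts indicate further dependence.
After a translation \(m_\star\) is centred, so \(M(m_\star)\le\alpha d\).
By \ref{f:T2}, every \(m\) satisfies
\begin{equation}\label{eq:moment}
M(m)\le2\alpha d+4\alpha\,\KL(m\|m_\star)~.
\end{equation}

We shall verify \ref{eq:stab}.
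Applying \ref{eq:macro} directly to the empirical measure \(m_X\) of the initial configuration does not suffice, because \(N\,\E\W_2(m_X,m_\star)^2\) is in general unbounded even when \(X\sim\mu\).
We apply it instead to the conditional law of one particle given some of the others.
The next lemma provides this law.
It is a version of the pinning lemma \citep{montanari,raghavendra-tan} for unbounded test functions, with an error governed by the relative entropy.

\begin{lemma}\label{lem:pin}
Let \(N\ge4\), and let \(X\sim\rho\) be exchangeable with \(H=\KL(\rho\|\mu)<\infty\).
Let \(\cF_j=\sigma(X^1,\dots,X^j)\), let \(m_j\) be the law of \(X^{j+1}\) given \(\cF_j\), and let \(\hat m_j\) be the empirical measure of \(X^{j+1},\dots,X^N\).
There are \(j<N/2\) and \(G\in\cF_j\) such that
\begin{equation}\label{eq:pin1}
\E\,\W_2(m_j,m_\star)^2+\E\big[1_{G^c}\W_2(\hat m_j,m_\star)^2\big]\le CH/N~,
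\end{equation}
and such that every \(\cF_j\)-measurable \(1\)-Lipschitz map \(g:\R^d\to\Hil\) satisfies
\begin{equation}\label{eq:pin2}
\E\big[1_G\,|(\hat m_j-m_j)(g)|^2\big]\le C(1+\sqrt H)/N~.
\end{equation}
\end{lemma}

\begin{proof}
By exchangeability, \(m_j\) is the law of \(X^i\) given \(\cF_j\) for every \(i>j\).
Thus \((m_j)_{j<N}\) and \(M_j=M(m_j)\) are martingales.
Put \(k_j=\E\,\KL(m_j\|m_\star)\). The chain rule and the martingale property give
\[
\sum_{j=0}^{N-1}k_j=H~,\qquad k_{j+1}-k_j=\E\,\KL(m_{j+1}\|m_j)\ge0~.
\]
Hence \(k_j\le2H/N\) for \(j\le N/2\).

Let \(R=4\alpha d\) and \(l_j=\E(M_j-R)_+\).
This sequence is non-decreasing, and \(l_j\le4\alpha k_j\) by \eqref{eq:moment}.
By the pigeonhole principle, some \(j<\lfloor N/2\rfloor\) satisfies
\begin{equation}\label{eq:increment}
(k_{j+1}-k_j)+(l_{j+1}-l_j)\le CH/N^2~.
\end{equation}
Fix this \(j\), and let \(G=\{M_j\le R\}\).

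The first term in \eqref{eq:pin1} is at most \(2\alpha k_j\), by \ref{f:T2}.
On \(G^c\), inequality \eqref{eq:moment} gives \(M_j\le8\alpha\KL(m_j\|m_\star)\), and
\[
\E[\W_2(\hat m_j,m_\star)^2\,|\,\cF_j]\le2M_j+2\alpha d\le3M_j~.
\]
This proves \eqref{eq:pin1}.

For densities \(p,p'\) we have \(\int(\sqrt p-\sqrt{p'})^2\le\min\{2,\KL(p'\|p)\}\). So by the Cauchy-Schwarz inequality,
\[
\W_1(p,p')^2\le\Big(\int|x|\,|p-p'|\Big)^2\le2\,(M(p)+M(p'))\min\{2,\KL(p'\|p)\}~.
\]
On \(G\) this yields
\[
\W_1(m_j,m_{j+1})^2\le4R\,\KL(m_{j+1}\|m_j)+4(M_{j+1}-R)_+~.
\]
By conditional Jensen, \(\E[1_{G^c}(M_{j+1}-R)_+]\ge l_j\), and so \(\E[1_G(M_{j+1}-R)_+]\le l_{j+1}-l_j\).
With \eqref{eq:increment}, we obtain
\begin{equation}\label{eq:W1}
\E\big[1_G\,\W_1(m_j,m_{j+1})^2\big]\le CH/N^2~.
\end{equation}

Finally let \(\bar g=g-m_j(g)\), so that \(m_j(|\bar g|^2)\le M_j\).
Expand \(|\hat m_j(\bar g)|^2\) and condition on \(\cF_j\).
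The diagonal terms contribute at most \(2M_j/N\).
All off-diagonal inner products have the same conditional mean, namely
\[
\E\big[\langle\bar g(X^{j+1}),(m_{j+1}-m_j)(g)\rangle\,\big|\,\cF_j\big]\le\sqrt{M_j}\;\E\big[\W_1(m_j,m_{j+1})^2\,\big|\,\cF_j\big]^{1/2}~.
\]
Multiplying by \(1_G\) and using \eqref{eq:W1} proves \eqref{eq:pin2}.
\end{proof}

The error in \eqref{eq:pin2} is sublinear in \(H\).
This will let us absorb it, however large the finite-time constant in front of it.

\begin{lemma}\label{lem:macro}
Let \(N\ge4\) and \(X_0\sim\rho\), with \(\KL(\rho\|\mu)\le H<\infty\). For \(t\in\T\cap[0,T]\),
\[
\sqrt N\,\|\bar\phi(X_t)-h_\star\|_2\le Ce^{-\lambda t}\sqrt H+C_T\big(1+H^{1/4}+\sqrt{H/N}\big)~.
\]
\end{lemma}

\begin{proof}
Randomly permuting the particles leaves the left side unchanged and does not increase \(\KL(\rho\|\mu)\).
We may therefore assume that \(\rho\) is exchangeable.
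Apply Lemma~\ref{lem:pin} to \(X_0\), and let \(m_X\) be the empirical measure of all \(N\) initial points. Then
\begin{align*}
\bar\phi(X_t)-h_\star={}&\underbrace{\bar\phi(X_t)-h_t(m_X)}_{I_1}+\underbrace{h_t(m_X)-h_t(\hat m_j)}_{I_2}+\underbrace{1_G\,(h_t(\hat m_j)-h_t(m_j))}_{I_3}\\
&+\underbrace{1_G\,(h_t(m_j)-h_\star)+1_{G^c}(h_t(\hat m_j)-h_\star)}_{I_4}~.
\end{align*}

\paragraph{Bounding \(I_1\).}
Part 2 of Lemma~\ref{lem:flow}, applied conditionally on \(X_0\), gives \(\sqrt N\|I_1\|_2\le C_T\).

\paragraph{Bounding \(I_2\).}
Given \(m_X\), the measure \(\hat m_j\) is formed by drawing at least \(N/2\) of its atoms without replacement.
The map \(g^{m_X}_t\) is determined by \(m_X\). Hence
\[
\E\,|(\hat m_j-m_X)(g^{m_X}_t)|^2\le\frac{2e^{2Lt}}N\,\E M(m_X)~.
\]
By \eqref{eq:moment}, \(\E M(m_X)=M(m_0)\le C(1+H/N)\).
Part 1 of Lemma~\ref{lem:flow} with \(m=m_X\) gives \(\sqrt N\|I_2\|_2\le C_T(1+\sqrt{H/N})\).

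\paragraph{Bounding \(I_3\).}
The map \(g^{m_j}_t\) is \(\cF_j\)-measurable.
Part 1 of Lemma~\ref{lem:flow} with \(m=m_j\), together with \eqref{eq:pin2}, gives \(\sqrt N\|I_3\|_2\le C_T(1+H^{1/4})\).

\paragraph{Bounding \(I_4\).}
By \ref{eq:macro}, \(|h_t(m)-h_\star|\le Ke^{-\lambda t}\W_2(m,m_\star)\) for all \(m\).
So \eqref{eq:pin1} gives \(\sqrt N\|I_4\|_2\le Ce^{-\lambda t}\sqrt H\).
\end{proof}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:main}]
Let \(Q_t\) be the kernel of one particle with the frozen drift \(b(\cdot,h_\star)\).
Then \(\mu\) is stationary for \(Q_t^{\otimes N}\), \(t\in\T\), and satisfies \(\LSI(\alpha)\).
Fix \(\tau\in\T\cap[1,2]\).
By Lemma~\ref{lem:sde} and part 2 of Theorem~\ref{thm:kernel}, there is a multiple \(T_0\le C\) of \(\tau\) such that \(Q^{\otimes N}_{T_0}\) halves the \(\W_2\) distance to \(\mu\).

\paragraph{Initial laws of finite entropy.}
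Let \(X_0\sim\rho\), \(H=\KL(\rho\|\mu)\) and \(w_k=\W_2(\rho P_{kT_0},\mu)\).
Comparing the interacting and frozen systems on each block by \eqref{eq:sync},
\[
w_{k+1}\le\tfrac12w_k+C\sup_{t\in\T\cap[kT_0,(k+1)T_0]}\sqrt N\,\|\bar\phi(X_t)-h_\star\|_2~.
\]
Since \(w_0\le\sqrt{2\alpha H}\), Lemma~\ref{lem:macro} gives
\[
w_k\le C\Big(2^{-k}+\sum_{i<k}2^{i-k}e^{-\lambda i}\Big)\sqrt H+C_k\big(1+H^{1/4}+\sqrt{H/N}\big)~.
\]
Let \(\varepsilon>0\).
Choose \(k\) so that the first coefficient of \(\sqrt H\) is at most \(\varepsilon/3\), and then \(N_0\ge4\) so that \(C_k/\sqrt{N_0}\le\varepsilon/3\).
By Young's inequality for the term \(H^{1/4}\),
\begin{equation}\label{eq:entropic-stab}
\W_2(\rho P_{kT_0},\mu)\le\varepsilon\sqrt{\KL(\rho\|\mu)}+C_\varepsilon\qquad(N\ge N_0)~.
\end{equation}

\paragraph{General initial laws.}
Let \(\rho\in\Ptwo\) and \(w=\W_2(\rho,\mu)\).
Let \((X_0,Y_0)\) be an optimal coupling of \(\rho\) and \(\mu\), and run \eqref{eq:particles} from both points with the same noise.
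Part 2 of Lemma~\ref{lem:flow} for \(Y\), and \eqref{eq:sync} for \(X-Y\), give
\[
\sqrt N\,\|\bar\phi(X_{\fl t})-h_\star\|_2\le C(1+w)\qquad(t\le\tau)~.
\]
The process \(X_t+(1-t/\tau)(Y_0-X_0)\) starts at \(Y_0\) and ends at \(X_\tau\).
It solves the frozen equation with an additional drift of norm at most
\[
(L+1)|X_0-Y_0|+L\sqrt N\,|\bar\phi(X_{\fl t})-h_\star|~.
\]
Apply \eqref{eq:girsanov} conditionally on \((X_0,Y_0)\). Convexity and \(\mu Q_\tau^{\otimes N}=\mu\) then give
\begin{equation}\label{eq:regularise}
\KL(\rho P_\tau\|\mu)\le C(1+w)^2~.
\end{equation}

The constant in \eqref{eq:regularise} does not depend on \(\varepsilon\).
Applying \eqref{eq:entropic-stab} to \(\rho P_\tau\), with \(\varepsilon\) small enough, shows that \(P_{\tau+kT_0}\) satisfies \ref{eq:stab} with \(r=1\) and \(D\le C\).
This kernel is regular by Lemma~\ref{lem:sde}, with constants independent of \(N\) and \(\eta\).
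Part 1 of Theorem~\ref{thm:kernel} provides \(\pi_N\) and the stated bounds.
By uniqueness, \(\pi_N\) is stationary for every \(P_t\), \(t\in\T\).
\end{proof}

\subsubsection{Necessity}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:main}]
All limits are taken along the given sequence of \(N\).
Apply part 2 of Theorem~\ref{thm:kernel} to \(P_\tau\) with \(\tau\in\T\cap[1,2]\), and use \eqref{eq:sync} for the remaining time.
This gives \(K,\lambda\), depending only on \((L,\gamma)\), such that
\[
\W_2(\rho P_t,\pi_N)\le Ke^{-\lambda t}\W_2(\rho,\pi_N)\qquad(t\in\T)~.
\]
Put \(\Delta_N(m)=N^{-1/2}\W_2(m^{\otimes N},\pi_N)\). The triangle inequality gives
\begin{equation}\label{eq:Delta}
|\Delta_N(m)-\Delta_N(m')|\le\W_2(m,m')\le\Delta_N(m)+\Delta_N(m')~.
\end{equation}
For fixed \(m\) and \(t\), part 2 of Lemma~\ref{lem:flow} gives
\[
\Delta_N(S_tm)\le Ke^{-\lambda t}\Delta_N(m)+O(N^{-1/2})~.
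\]
Choosing \(t\) with \(Ke^{-\lambda t}\le\frac12\), we get \(\Delta_N(m)\le2\W_2(m,S_tm)+o(1)\).
So \(\Delta=\limsup_N\Delta_N\) is finite. It satisfies \eqref{eq:Delta}, and \(\Delta(S_tm)\le Ke^{-\lambda t}\Delta(m)\).

It follows that \((S_tm)_{t\in\T}\) is Cauchy in \(\W_2\) as \(t\to\infty\), and that its limit \(m_\star\) has \(\Delta(m_\star)=0\).
Then \eqref{eq:Delta} forces \(\Delta=\W_2(\cdot,m_\star)\).
This proves \ref{eq:macro}, and in particular \(m_\star\) is a fixed point.

Finally, some one-particle marginal of \(\pi_N\) lies within \(\Delta_N(m_\star)\) of \(m_\star\), and \(\Delta_N(m_\star)\to0\).
These marginals satisfy \(\LSI(\gamma)\), and hence so does \(m_\star\).
\end{proof}

\subsection{Proofs for smooth models}

In the rest of the paper the model is smooth, \(m_\star\) is a fixed point for \(\eta=0\), and constants may depend on the model.
A superscript \(\eta\) indicates the step size.
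Let \(\mathcal B(\delta)\) be the closed \(\W_2\)-ball of radius \(\delta\) around \(m_\star\). It is convex, and compact for \(\W_1\).

We use the standard strong error bound for the Euler scheme.
For solutions of \eqref{eq:limit} with the same initial value and noise,
\begin{equation}\label{eq:strong}
\|Z^\eta_t-Z^\eta_{\fl t}\|_2+\|Z^\eta_t-Z^0_t\|_2\le C_T\sqrt\eta\,(1+\|Z_0\|_2)\qquad(t\le T)~.
\end{equation}
The first term is bounded using the linear growth of the drift, and the second then by Gr\"onwall's inequality.
The same bound holds for the equation with a prescribed bounded macroscopic variable.

\begin{lemma}\label{lem:linearise}
For \(\eta\in[0,1]\), \(m,m'\in\mathcal B(\delta)\) and \(t\le T\),
\[
|h^\eta_t(m')-h^\eta_t(m)|\le\big(\kappa(t)+C_T(\delta+\sqrt\eta)\big)\,\W_2(m,m')~.
\]
If \ref{eq:macro} holds for \(\eta=0\), then \(\kappa(t)\le Ke^{-\lambda t}\).
\end{lemma}

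\begin{proof}
Let \(Z,Z'\) solve \eqref{eq:limit} with step size \(\eta\) and the same noise as \(Z^\star\).
Put \(V_0=Z'_0-Z_0\), and suppose that \(\|Z_0-Z^\star_0\|_2\le\delta\) and \(\|V_0\|_2\le2\delta\).
The difference \(Y=Z'-Z\) satisfies
\[
\dot Y_t=A_tY_{\fl t}+A'_t\,\E[A''_tY_{\fl t}]~,
\]
where \(A_t,A'_t,A''_t\) are averages of \(\partial_xb,\partial_hb,\nabla\phi\) along the segments joining the two solutions at time \(\fl t\).
These coefficients are bounded.
By smoothness, Gr\"onwall's inequality and \eqref{eq:strong}, they are within \(C_T(\delta+\sqrt\eta)\) in \(L^2\) of the coefficients of \eqref{eq:linearised}.
Also \(\|Y_t\|_2\le C_T\|V_0\|_2\) and \(\|Y_t-Y_{\fl t}\|_2\le C_T\eta\|V_0\|_2\).
The Cauchy-Schwarz inequality therefore gives
\[
\E|Y_t-V_t|\le2L\int_0^t\E|Y_s-V_s|\,\rmd s+C_T(\delta+\sqrt\eta)\|V_0\|_2~.
\]
Apply Gr\"onwall's inequality, and expand \(\phi(Z'_t)-\phi(Z_t)\) in the same way. We obtain
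\[
|\E\phi(Z'_t)-\E\phi(Z_t)-v_t|\le C_T(\delta+\sqrt\eta)\|V_0\|_2~.
\]
The first claim follows by gluing optimal couplings of \((m_\star,m)\) and \((m,m')\).
For the second, take \(\eta=0\) and \(Z=Z^\star\), scale \(V_0\) so that \(\|V_0\|_2=\delta\), divide by \(\delta\), and let \(\delta\to0\).
\end{proof}

Call \((\bar m,T_0)\) a \emph{halving pair} at step size \(\eta\) if \(T_0\in\T\), \(T_0\ge1\), \(S^\eta_{T_0}\bar m=\bar m\), and the kernel \(x\mapsto\mathrm{Law}(Z^{x,\bar m}_{T_0})\) halves the \(\W_2\) distance to \(\bar m\).
For such a pair \(h^\eta_t(\bar m)\) is \(T_0\)-periodic.
By \eqref{eq:sync}, for any \(m\in\Ptwo\) the distances \(w_k=\W_2(S^\eta_{kT_0}m,\bar m)\) satisfy
\begin{equation}\label{eq:blocks}
w_{k+1}\le\tfrac12w_k+LT_0e^{LT_0}\sup_{kT_0\le t\le(k+1)T_0}|h^\eta_t(m)-h^\eta_t(\bar m)|~.
\end{equation}

\begin{lemma}\label{lem:local}
Suppose that \(\kappa(t)\to0\), and fix \(\bar T\ge1\).
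There are \(k\ge1\) and \(\delta>0\) with the following property.
If \(\eta\le\delta^2\), if \((\bar m,T_0)\) is a halving pair with \(T_0\le\bar T\), and if \(m,\bar m\in\mathcal B(\delta)\), then \(w_k\le w_0/2\).
\end{lemma}

\begin{proof}
The function \(\kappa\) is locally bounded, hence bounded.
By \eqref{eq:blocks} and Lemma~\ref{lem:linearise},
\[
w_k\le\Big(2^{-k}+C_{\bar T}\sum_{i<k}2^{i-k}\sup_{t\ge i}\kappa(t)+C_{k,\bar T}\,\delta\Big)w_0~.
\]
Choose \(k\) large, and then \(\delta\) small.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:linear}}\label{prf:linear}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:linearise}, a uniform LSI implies \ref{c:lsi}--\ref{c:lin}, with exponential decay of \(\kappa\).
For the converse we verify \ref{eq:macro}.
By \ref{c:lsi} and part 2 of Theorem~\ref{thm:kernel}, there is a halving pair \((m_\star,T_0)\).
We treat small, large and intermediate distances in turn.

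By \ref{c:lin} and Lemma~\ref{lem:local}, there is a ball \(\mathcal B(\delta)\) on which the distance to \(m_\star\) is halved in a fixed time.

Since \(\phi\) is bounded, \eqref{eq:blocks} gives \(w_{k+1}\le\frac12w_k+\frac14R\) for some \(R\ge\delta\).
So \(S_{T_0}\) preserves \(\mathcal B(R)\), and outside this ball it multiplies the distance by at most \(\frac34\).

By \eqref{eq:blocks} there are also \(n\) and \(\varepsilon>0\) with the following property.
A solution that starts in \(\mathcal B(R)\), and satisfies \(|h_t-h_\star|\le\varepsilon\) on \(n\) consecutive blocks, lies in \(\mathcal B(\delta)\) at the end of them.
By \ref{c:attr}, each \(m\in\mathcal B(R)\) has such a run of blocks with \(\varepsilon/2\) in place of \(\varepsilon\).
By part 1 of Lemma~\ref{lem:flow}, the same run works on a \(\W_1\)-neighbourhood of \(m\).
By compactness, all solutions started in \(\mathcal B(R)\) visit \(\mathcal B(\delta)\) within a bounded time.

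Since \(\W_2(S_tm,m_\star)\le e^{2Lt}\W_2(m,m_\star)\), these three facts give \ref{eq:macro}.
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:example}}\label{prf:example}

\begin{proof}
The fixed points of \eqref{eq:limit} are the distributions proportional to \(e^{-U(x)+Jhx}\) with \(\Gamma(h)=h\).
They satisfy \ref{c:lsi} by the Bakry-\'Emery and Holley-Stroock criteria.
Condition \ref{c:attr} requires that there be only one, which we now assume.

Since \(\Gamma\) is bounded and continuous, \(\Gamma(h)-h\) has the sign of \(h_\star-h\).
Let \(\bar h=\limsup_th_t(m)\).
Comparison with the ergodic one-dimensional diffusion in which \(h\) is frozen at \(\bar h+\varepsilon\) gives \(\bar h\le\Gamma(\bar h+\varepsilon)\) for all \(\varepsilon>0\).
Thus \(\bar h\le h_\star\).
The lower limit is treated symmetrically, which proves \ref{c:attr}.

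Let \(Q_t\) be the frozen semigroup, which is reversible for \(m_\star\).
Variation of constants in \eqref{eq:linearised} gives the renewal equation
\[
v_t=\E[(Q_t\phi)'(Z^\star_0)V_0]+\int_0^t\chi(t-s)v_s\,\rmd s~,\qquad\chi(t)=J\,m_\star((Q_t\phi)')\ge0~.
\]
By the spectral gap, \((Q_t\phi)'\) decays exponentially in \(L^2(m_\star)\).
Integration by parts gives
\[
\int_0^\infty\chi(t)\,\rmd t=J\operatorname{cov}_{m_\star}(\phi,x)=\Gamma'(h_\star)~.
\]
If \(\Gamma'(h_\star)<1\), then \(\sum_{k\ge1}\chi^{*k}\) is integrable, and \ref{c:lin} follows by dominated convergence.
Otherwise, the choice \(V_0=J\) gives \(v=\sum_{k\ge1}\chi^{*k}\). This has infinite integral, so \(\kappa\) does not decay exponentially.
In both cases Theorem~\ref{thm:linear} gives the result.
\end{proof}

\subsection{Proofs for the results in Section~\ref{sec:mcmc}}\label{prf:mcmc}

\subsubsection{Proof of Theorem~\ref{thm:ula}}

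\begin{proof}
By Theorem~\ref{thm:main}, the continuous-time limit has a fixed point \(m_\star\) satisfying \textsf{Micro} and \ref{eq:macro}.
By Lemma~\ref{lem:linearise}, \(\kappa(t)\to0\).
We show that both criteria persist for small \(\eta\), with constants independent of \(\eta\).

By \ref{eq:macro} and part 2 of Theorem~\ref{thm:kernel}, there is \(T_1\ge1\) such that, for \(t\ge T_1\), both \(S^0_t\) and the frozen semigroup \(Q^0_t\) multiply the distance to \(m_\star\) by at most \(\frac18\).
Choose \(T\in\T\cap[T_1,T_1+1]\).
For small \(\eta\), \eqref{eq:strong} gives
\begin{equation}\label{eq:far}
\W_2(S^\eta_Tm,m_\star)\le\tfrac14\W_2(m,m_\star)+C_1\sqrt\eta\qquad(m\in\Ptwo)~.
\end{equation}
The map \(S^\eta_T\) is \(\W_1\)-continuous and preserves \(\mathcal B(2C_1\sqrt\eta)\).
By Schauder's theorem it has a fixed point \(\bar m\) in this ball.

\paragraph{The micro-scale.}
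The distribution \(\bar m\) is stationary for the regular kernel \(\bar Q:x\mapsto\mathrm{Law}(Z^{x,\bar m}_T)\).
By \eqref{eq:strong} and Lemma~\ref{lem:flow}, \(|h^\eta_t(\bar m)-h_\star|\le C\sqrt\eta\) for \(t\le T\).
So \eqref{eq:sync} and \eqref{eq:strong} give
\[
\W_2(m\bar Q,mQ^0_T)\le C\sqrt\eta\,(1+\W_2(m,m_\star))~.
\]
For small \(\eta\), the kernel \(\bar Q\) therefore satisfies \ref{eq:stab} with \(\mu=m_\star\) and \(r=D=1\).
By part 1 of Theorem~\ref{thm:kernel}, \(\bar m\) satisfies an LSI with a constant independent of \(\eta\).

\paragraph{The macro-scale.}
By part 2 of Theorem~\ref{thm:kernel}, \((\bar m,T_0)\) is a halving pair for a multiple \(T_0\) of \(T\) that is bounded independently of \(\eta\).
Let \(k,\delta\) be given by Lemma~\ref{lem:local}. We claim that, for small \(\eta\),
\begin{equation}\label{eq:halve}
\W_2(S^\eta_{kT_0}m,\bar m)\le\tfrac12\W_2(m,\bar m)\qquad(m\in\Ptwo)~.
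\end{equation}
For \(m\in\mathcal B(\delta)\) this is Lemma~\ref{lem:local}.
For other \(m\), iterating \eqref{eq:far} bounds the left side by \(\frac14\W_2(m,m_\star)+4C_1\sqrt\eta\).
This proves \eqref{eq:halve} as soon as \(20C_1\sqrt\eta\le\delta\).

By \eqref{eq:halve}, \(\bar m\) is the only fixed point of \(S^\eta_{kT_0}\).
Since \(S^\eta_\eta\bar m\) is also one, \(\bar m\) is fixed by every step.
Together with the \(e^{2Lt}\)-Lipschitz continuity of \(S^\eta_t\) in \(\W_2\), \eqref{eq:halve} gives \ref{eq:macro} with constants independent of \(\eta\).

Part 1 of Theorem~\ref{thm:main} now yields the LSI.
It also shows that \(\pi^\eta_N\) and \(\pi^0_N\) lie within a bounded distance of \(\bar m^{\otimes N}\) and \(m_\star^{\otimes N}\), respectively.
These two products are at distance at most \(2C_1\sqrt{N\eta}\).
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:error}}

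\begin{proof}
We follow the argument of \citet{marton}.
Write \(\pi=\pi^\eta_N\).
By part 2 of Theorem~\ref{thm:kernel}, there is \(T\in\T\cap[1,C]\) such that \(P_T\) halves the \(\W_2\) distance to \(\pi\).
Its transition distributions satisfy \(\LSI(\beta)\) with \(\beta\le C\).

Let \(\nu\) be the law of \((X_{kT})_{k\le n_0+n}\) conditioned on an event of probability \(p>0\) determined by these variables. Let \(\nu_k\) be its marginals.
By the chain rule, \(\log(1/p)=\sum_kH_k\), where \(H_k\) is the mean conditional relative entropy of the \(k\)-th step.
By \ref{f:T2} and convexity, \(\W_2(\nu_k,\nu_{k-1}P_T)^2\le2\beta H_k\). Hence
\[
\W_2(\nu_k,\pi)\le2^{-k}\,\W_2(\delta_x,\pi)+\sum_{i=1}^k2^{i-k}\sqrt{2\beta H_i}~.
\]
By Young's convolution inequality, the last sum has \(\ell^2\) norm in \(k\) at most \(\sqrt{8\beta\log(1/p)}\).
Since \(\bar f\) is \(N^{-1/2}\)-Lipschitz,
\[
|\nu(\widehat F)-\pi(\bar f)|\le e_0+\sqrt{\frac{8\beta\log(1/p)}{nN}}~,\qquad e_0=\frac{2^{-n_0}\,\W_2(\delta_x,\pi)}{n\sqrt N}~.
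\]
Apply this to each of the two events \(\{\pm(\widehat F-\pi(\bar f))\ge e_0+t\}\).
Each has probability at most \(\exp(-nNt^2/(8\beta))\).
Finally \(\W_2(\delta_x,\pi)\le|x|+C\sqrt N\), and Theorem~\ref{thm:ula} gives \(|\pi(\bar f)-\pi^0_N(\bar f)|\le C(\sqrt\eta+N^{-1/2})\).
\end{proof}

\appendix
\section{The \textsf{MGF} criterion implies regularity}\label{app}

This appendix relates our hypotheses to those of \citet{srinivasan}. It is not used in the proofs above.
Suppose that \(P_y\) has a density \(p_y\) that may be differentiated in \(y\) under the integral sign.
Suppose also that every \(P_y\) satisfies \(\LSI(\beta_0)\), and that
\[
\log P_y\big(e^{\langle v,\nabla_y\log p_y\rangle}\big)\le a^2|v|^2/2\qquad\text{for all }v,y~.
\]
By \citet[Thm.~3.2, part 3]{srinivasan}, one step turns \(\LSI(\alpha)\) into \(\LSI(\beta_0+\alpha\beta_0a^2)\).
Hence \(P^n_y\) satisfies \(\LSI(\beta^n)\) with \(\beta=\max\{\beta_0,1+\beta_0a^2\}\).

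For bounded \(u\), put \(F(t,y)=t^{-1}\log P_y(e^{tu})\).
Let \(H\) be the relative entropy, with respect to \(P_y\), of the distribution proportional to \(e^{tu}P_y\).
Then \(\partial_tF=H/t^2\), and the Donsker-Varadhan formula gives \(|\nabla_yF|\le a\sqrt{2H}/t\).
Thus \(\partial_tF\ge|\nabla_yF|^2/(2a^2)\).
Integrating along the segment from \((\frac12,y)\) to \((1,z)\) yields
\[
P_y(e^{u/2})^2\le e^{a^2|y-z|^2}P_z(e^u)~.
\]
By duality, \(\mathsf D_2(P_y\|P_z)\le a^2|y-z|^2\). So \(P\) is \((a,\beta)\)-regular.

\end{document}
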